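# Attaining the Information Limits of Robot Control: A Sharp Two-Sided Fano Bound for Designed Sensors and Compensable Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fano-type inequalities show that a robot whose sensor delivers little information cannot do much better than a robot that runs open loop. We ask whether some sensor attains such a bound, and prove a matching lower bound on the best achievable reward.

The simplest case is a success-or-failure task in a known environment, with Gaussian actuator noise of variance $c$ that the sensor may measure. Let $R^\perp_c$ be the best open-loop success probability. The information needed to make success nearly certain lies between $\log(1/R^\perp_c)$ and $2\log(1/R^\perp_{2c})$, for all measurable dynamics, dimensions, and horizons. In continuous time the same holds for sensors that observe only the past motion through white noise.

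The general theorem allows random environments, general rewards, and underactuation. It requires that the disturbances satisfy Talagrand's transport inequality and that the robot can compensate for them with finite gain. Inexact compensation incurs an explicit loss of reward. The constants in this theorem are optimal. Actions are unconstrained, and the sensors we construct are designed for the task. A prescribed sensor is subject only to the upper bound.

## I. Introduction

A robot that senses nothing must act open loop, and a robot that senses little cannot do much better. Majumdar, Mei, and Pacelli [1] turned this observation into a theorem. For a single decision, they bounded the achievable reward in terms of two numbers: the best open-loop reward, and the information supplied by the sensor. We study the opposite direction: *if a bound of this kind permits a level of performance, is there a sensor that delivers it?*

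Consider a drone flying down a corridor in gusts, and suppose its best open-loop flight survives with probability $e^{-100}$. Fano's inequality says that reliable flight requires 100 nats. It does not say whether 200 nats suffice, or a million. There are reasons to expect a large gap. The rare successful flights are those in which the gusts happened to be favorable, and feedback cannot choose the gusts. The inequality also ignores causality, since it holds even for a sensor that sees the future.

Without a matching construction, a designer cannot tell whether the distance between a policy and the bound reflects a poor sensor or a poor bound. Nor can the open-loop quantity be read as a measure of how much information the task needs.

We supply such a construction. We first add a Gaussian dither to the open-loop plan. We then build a sensor whose noise plays the role of this dither, and add its reading directly to the plan. The sensor biases its reading so that the robot behaves as it would have in a lucky open-loop rollout. A transport inequality converts the improbability of that luck into a bound on the information in the bias.

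**Statement of contributions.** Our main result (Theorem 2) bounds the best reward achievable with a given amount of sensor information from below by an open-loop quantity. The same quantity, without dither, bounds it from above (Theorem 1). The lower bound assumes a transport inequality for the disturbances and a finite compensation gain, and it carries a loss term when compensation is inexact.

For Gaussian actuator noise that the sensor may measure, and for arbitrary dynamics, we obtain three consequences:

1. For success-or-failure tasks in a known environment, the formula of [1] is both an upper bound and, after doubling the noise variance and halving the information, a lower bound (Corollary 1).
2. With the noise unchanged, our upper bound is attained at an extra cost of half a nat per actuator per step (Corollary 2).
3. With noise and information both unchanged, and total reward in $[0,1]$, our upper bound is within $\varepsilon$ of the truth outside a set of noise levels whose logarithmic measure is bounded in terms of $\varepsilon$ alone (Corollary 2).

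We prove a continuous-time form of the first statement, with no advance measurement of the noise (Theorem 3). Finally, we show that neither the information factor, the loss term, nor the transport assumption in Theorem 2 can be improved (Section VI). To our knowledge, these are the first dimension-free achievability results for open-loop information bounds that cover general nonlinear dynamics at a fixed noise level.

### A. Related Work

**Limits from open-loop quantities.** The bounds of [1] rest on a generalized Fano inequality [3]. Pacelli and Theodorou [2] sharpen the approach with the Gibbs variational principle and a budget on closed-loop information. Both works prove impossibility only. We use a closed-loop budget as in [2]. Our results therefore concern the single-step formula of [1] applied to whole trajectories, and not the multi-step recursion of [1]. For deterministic hyperbolic systems, Kawan [4] bounds the required data rate through open-loop escape rates and proves tightness in two extreme cases.

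**Tradeoffs between information and cost.** The optimal tradeoff is known for linear-quadratic-Gaussian problems [5], and is closely bounded for linear systems with other noise laws [6]. For nonlinear systems, Atay, Chandrasekaran, and Kostina [7] reduce the optimal bit rate, up to a logarithmic gap, to a minimization of directed information over feedback laws. We bracket a problem of that type by open-loop quantities.

Leighton et al. [8] bound the steady-state information rate by the entropy growth of the passive dynamics. They attain their bound when those dynamics do not depend on the state, and conjecture that their protocol is near-optimal more generally. Our construction is different, and allows state-dependent dynamics and trajectory-level tasks.

**Path-integral control.** In the control problems of Kappen [9] and Todorov [10], a fully informed controller reweights a noisy process and pays a relative entropy. Our theorem shows that a sensor can imitate such a reweighting at a proportional price in information.

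**Transport and coupling.** We use the sequential coupling of Marton [11] and Talagrand [12]. Paying for a coupling by shifting a Gaussian is a device from proofs of Harnack inequalities [13], [14]. In the one-step Gaussian case, our key estimate is a dual form of Borell's reverse hypercontractivity [15]. We also use Föllmer's drift [16], and the replacement of history-dependent policies by Markov ones [17].

## II. Problem Formulation

### A. Notation

We write $x_{i:j}$ for a finite sequence and omit the indices when they run from $0$ to $T-1$. The Euclidean norm of a vector is $|\cdot|$, and $\|x\|^2=\sum_t|x_t|^2$. The law $\mathcal N(0,\delta\,\mathrm{Id})$ on $\mathbb R^m$ is $\gamma_\delta$, and $\gamma_0$ is the point mass at zero. KL divergence is $\mathbb D$ and mutual information is $\mathbb I$, both in nats. All spaces are standard Borel and all maps are measurable.

### B. Problem Statement

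An environment $e\sim p_0$ is drawn once. It may describe obstacles, targets, physical parameters, and the initial pose. Disturbances $w_t\in\mathbb R^k$ are i.i.d. with law $\mu$ and independent of $e$. The state includes $e$ and evolves under actions $a_t\in\mathbb R^m$ as
$$s_0=F_0(e,w_0),\qquad s_{t+1}=F_{t+1}(s_t,a_t,w_{t+1}).$$
The total reward is $R(e,a,w)=\sum_{t=0}^{T-1}r_t(s_t,a_t)$. The best open-loop reward is $R^\perp=\sup_a\mathbb E\,R(e,a,w)$.

A sensor is a family of kernels $\sigma_t(o_t\mid s_t,o_{0:t-1})$, so earlier readings may configure it. A policy sets $a_t=\pi_t(o_{0:t})$. The information used by the pair is
$$\mathcal I=\sum_{t=0}^{T-1}\mathbb I(s_t;o_t\mid o_{0:t-1}),$$
evaluated in closed loop. For a memoryless sensor $\sigma_t(o_t\mid s_t)$, as in [1] and [2], we have $\mathcal I\le\sum_t\mathbb I(s_t;o_t)$.

**Assumption 1 (Rewards).** Each $r_t$ is real-valued and bounded above. For every $\delta\ge0$, we have $\mathbb E\,R(e,z,w)>-\infty$ when $z\sim\gamma_\delta^T$ is independent of $(e,w)$.

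Bounded rewards qualify. This assumption is in force throughout.

**Goal:** For a budget $I>0$, we seek upper and lower bounds on
$$V(I):=\sup\{\mathbb E\,R:\ \text{sensor and policy with }\mathcal I\le I\}.$$
This is the strongest fundamental limit that can be deduced from the amount of information alone.

The lower bound needs two further assumptions. Let $W_2$ denote the quadratic Wasserstein distance.

**Assumption 2 (Transport inequality).** There is $c\ge 0$ such that $W_2^2(\nu,\mu)\le2c\,\mathbb D(\nu\|\mu)$ for every law $\nu$.

**Assumption 3 (Compensation).** There are constants $g,\ell\ge0$ and corrections $k_t=k_t(e,\tilde a_{0:t-1},w_{0:t},\tilde w_{0:t})\in\mathbb R^m$ such that, for all $e,\tilde a,w,\tilde w$,
$$\|k\|\le g\|w-\tilde w\|,\qquad R(e,\tilde a+k,w)\ge R(e,\tilde a,\tilde w)-\ell\sqrt T\,\|w-\tilde w\|.\tag{1}$$

In words, a robot subject to $w$ can causally imitate a robot subject to $\tilde w$. The gain $g$ measures the effort, and $\ell$ measures the reward lost during transients.

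**Proposition 1 (Compensable robots).** *Assumption 3 holds in each of the following cases.*

*(a) Actuator noise. The state is $s_t=(e,x_t,w_t)$, with $x_0$ a function of $e$ and $x_{t+1}=f_t(e,x_t,a_t+w_t)$. The reward $r_t$ is a function of $(e,x_t,a_t+w_t)$. Then $g=1$ and $\ell=0$.*

*(b) Fully actuated dynamics of order $n$. The state is $s_t=(e,x_{t-n+1:t})$, with initial values determined by $e$, and $x_{t+1}=f_t(s_t)+a_t+w_{t+1}$. The map $f_t$ is $L_j$-Lipschitz in $x_{t-j}$, and $r_t$ is a function of $e$ and $f_t(s_t)+a_t$. Then $g=\sum_jL_j$ and $\ell=0$.*

*(c) Robots with a tracking controller. There are a pseudometric $d$, feedback maps $K_t$, and constants $G,L$ and $0\le\rho<1$ with the following properties. First, $d(F_0(e,w),F_0(e,\tilde w))\le|w-\tilde w|$. Second, for all states $s,\tilde s$ with the same $e$,*
$$|K_t(s,\tilde s)|\le G\,d(s,\tilde s),\qquad |r_t(s,a)-r_t(\tilde s,\tilde a)|\le L\big(d(s,\tilde s)+|a-\tilde a|\big),$$
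$$d\big(F_{t+1}(s,\tilde a+K_t(s,\tilde s),w),\,F_{t+1}(\tilde s,\tilde a,\tilde w)\big)\le\rho\,d(s,\tilde s)+|w-\tilde w|.$$
*Then $g=G/(1-\rho)$ and $\ell=L(1+G)/(1-\rho)$.*

*Proof.* See the Appendix. ∎

Case (a) allows contacts, chaos, and discontinuous rewards, but the sensor may measure $w_t$ before $a_t$ is chosen. In cases (b) and (c), a disturbance is sensed only after it has moved the robot. Any reward on $(e,x_{t+1})$ takes the form in (b) after averaging over $w_{t+1}$. Case (c) includes every stabilizable linear system with Lipschitz rewards, however the noise enters.

## III. Background

### A. The KL Inverse and the Gibbs Principle

Let $\mathbb D_{\mathcal B}(p\|q)$ be the divergence between Bernoulli laws, and define
$$\mathbb D^{-1}(q\mid I)=\sup\{p\in[0,1]:\mathbb D_{\mathcal B}(p\|q)\le I\}.$$
This function is nondecreasing and concave in $q$, and continuous on $(0,1]$. The *task-relevant information potential* of [1], for KL divergence, is $\mathbb D^{-1}(R^\perp\mid I)$.

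For $\phi$ with values in $[0,1]$, data processing gives $\mathbb D_{\mathcal B}(\mathbb E_P\phi\,\|\,\mathbb E_Q\phi)\le\mathbb D(P\|Q)$ [3]. For $\phi$ bounded above, the Gibbs principle states that
$$\log\mathbb E_Qe^{\phi}=\max_P\{\mathbb E_P\phi-\mathbb D(P\|Q)\},$$
with maximizer $dP\propto e^\phi dQ$.

### B. Transport Inequalities

The law $\mathcal N(0,c\,\mathrm{Id})$ satisfies Assumption 2 with constant $c$ [12]. The assumption also follows from a logarithmic Sobolev inequality [18], [20], and so covers many non-Gaussian laws.

Gozlan [19] (see also [20]) showed that Assumption 2 is equivalent to the following statement. For all $T$, all laws $\nu$ on $(\mathbb R^k)^T$, and all bounded $\phi$ that are 1-Lipschitz for $\|\cdot\|$,
$$\mathbb E_\nu\phi-\mathbb E_{\mu^T}\phi\le\sqrt{2c\,\mathbb D(\nu\|\mu^T)}.\tag{2}$$

We also need the cost of translating a law. Suppose $\delta>0$ and $\mathbb D(\eta\|\gamma_\delta)<\infty$. Let $\bar\eta$ be the mean of $\eta$, and let $\eta^{+v}$ be its translate by $v$. Expanding the Gaussian density gives
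$$\mathbb D(\eta^{+v}\|\gamma_\delta)=\mathbb D(\eta\|\gamma_\delta)+\frac{v\cdot\bar\eta}{\delta}+\frac{|v|^2}{2\delta}\le\Big(\sqrt{\mathbb D(\eta\|\gamma_\delta)}+\frac{|v|}{\sqrt{2\delta}}\Big)^2.\tag{3}$$
The inequality uses $|\bar\eta|^2\le W_2^2(\eta,\gamma_\delta)\le2\delta\,\mathbb D(\eta\|\gamma_\delta)$.

## IV. Performance Bound from Open-Loop Rollouts

In this section we define the quantity that appears on both sides of our estimate.

**Definition 1 (Rollout potential).** For a dither variance $\delta\ge0$, let
$$\Psi_\delta(\beta)=\sup_Q\ \mathbb E_{e}\,\log\mathbb E_{u\sim Q,\ z\sim\gamma_\delta^T,\ w\sim\mu^T}\,e^{\beta R(e,u+z,w)},\qquad B_\delta(I)=\inf_{\beta>0}\frac{\Psi_\delta(\beta)+I}{\beta}.$$
The supremum is over laws $Q$ of open-loop plans $u\in(\mathbb R^m)^T$.

No sensor or feedback law appears in this definition. A dither can be absorbed into a random plan, so $B_\delta$ is nonincreasing in $\delta$.

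Moving $\mathbb E_e$ inside the logarithm can only increase $B_0$, and yields the free-energy bound of [2] for the same budget. Without disturbances, $B_0$ is the usual variational form of Shannon's distortion-rate function [22].

Write $\Pi_{Q,\delta}=p_0\otimes Q\otimes\gamma_\delta^T\otimes\mu^T$ for the law of a rollout $(e,u,z,w)$. A *reweighting* is any law $\tilde P$ on the same space under which $e\sim p_0$.

**Proposition 2 (Reweighting form).** *For $I>0$,*
$$B_\delta(I)=\sup\big\{\mathbb E_{\tilde P}R(e,u+z,w):\ \tilde P\text{ a reweighting with }\mathbb D(\tilde P\|\Pi_{Q,\delta})\le I\text{ for some }Q\big\}.$$

*Proof.* This is convex duality; see the Appendix. ∎

**Theorem 1 (Upper bound).** *For every $I>0$, we have $V(I)\le B_0(I)$. If $R\in[0,1]$, then also $B_0(I)\le\mathbb D^{-1}(R^\perp\mid I)$.*

*Proof.* The state $s_t$ is a function of $(e,w,o_{0:t-1})$. Given $(s_t,o_{0:t-1})$, the reading $o_t$ is independent of $(e,w)$. The chain rule therefore gives $\mathcal I=\mathbb I(e,w;o)\ge\mathbb I(e,w;a)$.

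Let $Q$ be the closed-loop law of $a$, and let $\tilde P$ be the closed-loop law of $(e,a,0,w)$. Then $\mathbb D(\tilde P\|\Pi_{Q,0})=\mathbb I(e,w;a)\le I$, and Proposition 2 gives the first claim. The second follows from data processing, since the expected reward under $\Pi_{Q,0}$ is at most $R^\perp$. ∎

Theorem 1 is a modest refinement of the arguments in [1] and [2]. Its purpose is to put the bound in a form that can be matched.

## V. Attaining the Bound: Fano's Inequality in Reverse

### A. The General Construction

**Theorem 2 (Achievability).** *Suppose Assumptions 1–3 hold. Let $\delta>0$ and $\kappa=1+g^2c/\delta$. For every $I>0$,*
$$B_\delta\Big(\frac I\kappa\Big)-\ell\sqrt{\frac{2cTI}{\kappa}}\ \le\ V(I)\ \le\ B_0(I).\tag{4}$$
*The lower bound holds even for the following restricted architecture. At time $0$ the sensor reports a plan $u$ drawn from a kernel that depends only on $e$. At each time $t\ge0$ it reports $o_t\sim\sigma_t(\cdot\mid s_t,u)$ in $\mathbb R^m$. The policy is $a_t=u_t+o_t$.*

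*Proof.* The complete argument is in the Appendix, and we outline it here. A reweighting spends divergence $D_u$ on the plan, $D_z$ on the dither, and $D_w$ on the disturbances. A sensor can reproduce the first two changes directly, but it cannot alter the disturbances.

We therefore couple the actual disturbances causally to the reweighted ones, and add the resulting corrections to the dither. Assumptions 2 and 3 bound the expected squared size of these corrections by $2g^2cD_w$. By (3), the information used is at most
$$D_u+\Big(\sqrt{D_z}+\sqrt{g^2cD_w/\delta}\Big)^2\le\kappa\,(D_u+D_z+D_w).$$
A final step removes the sensor's memory. ∎

The choice $\delta=g^2c$ gives $\kappa=2$. For a budget of $C$ nats per step, the loss per step is then $\ell\sqrt{cC}$. Thus neither constant degrades with the horizon.

### B. Gaussian Actuator Noise

In this subsection, the robot is as in Proposition 1(a) and $\mu=\gamma_c$. The reward depends on the dither and the disturbance only through their sum, so dithering is the same as raising the noise variance. Write $B^{(c)}$ and $R^\perp_c$ for $B_0$ and $R^\perp$ at variance $c$. Theorem 2 with $\delta=c$ becomes
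$$B^{(2c)}(I/2)\le V(I)\le B^{(c)}(I).$$

For a task with $R\in\{0,1\}$, define the *required information* $I_{\rm req}=\inf\{I>0:V(I)=1\}$. Also define
$$\underline R^\perp_c=\sup_Q\inf_e\Pr_{u\sim Q,\ w\sim\gamma_c^T}[R(e,u,w)=1].$$
This is the open-loop success probability that can be guaranteed in every environment. If there is only one possible environment, then $\underline R^\perp_c=R^\perp_c$.

**Corollary 1 (Two-sided Fano inequality).** *For Gaussian actuator noise as above, $R\in\{0,1\}$, and every $\delta>0$,*
$$\mathbb D^{-1}\Big(\underline R^\perp_{c+\delta}\ \Big|\ \frac{\delta I}{c+\delta}\Big)\le V(I)\le\mathbb D^{-1}(R^\perp_c\mid I).\tag{5}$$
*Consequently,*
$$\log\frac1{R^\perp_c}\le I_{\rm req}\le\inf_{\delta>0}\Big(1+\frac c\delta\Big)\log\frac1{\underline R^\perp_{c+\delta}}\le2\log\frac1{\underline R^\perp_{2c}}.\tag{6}$$
*In a known environment, memoryless sensors $\sigma_t(o_t\mid s_t)$ suffice for the lower bound in (5).*

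The next result compares $V$ with the upper bound at the same noise level.

**Corollary 2 (Tightness without extra noise).** *For Gaussian actuator noise as above, the following hold.*

*(i) If $I>mT/2$, then $V(I)\ge B^{(c)}(I-mT/2)$.*

*(ii) Fix the dynamics, $p_0$, a reward $R\in[0,1]$, a budget $I$, and $\varepsilon\in(0,1)$. Then $V(I)\ge B^{(c)}(I)-\varepsilon$ for every variance $c$ outside a set $E$ with*
$$\int_E\frac{dc}{c}\le\frac2\varepsilon\log\frac2\varepsilon.$$

Both corollaries are proved in the Appendix. The bound in (ii) does not depend on the robot or the horizon. In particular, it applies to time-averaged rewards over arbitrarily long runs.

### C. Continuous Time

In continuous time, the sensor needs no advance measurement of the disturbance, and ordinary additive white sensor noise suffices.

Let the environment be known, and let $W$ be Brownian motion in $\mathbb R^m$ on $[0,T]$ with variance $c$ per unit time. The robot is driven by $X=A+W$, where the continuous path $A$ is the integrated command and $A_0=0$. An example is $ds=f(s)\,dt+H\,dX$. Success is any Borel event for the path $X$, and $R_c^\perp$ is the supremum of its probability over deterministic $A$.

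A sensor produces $dY_t=h_t(X)\,dt+dN_t$, where $h$ is nonanticipative and $N$ is standard Brownian motion. A policy is a nonanticipative map $A=\pi(Y)$.

We define the closed loop by the usual change of measure. Under $P_0$, the process $Y$ is standard Brownian motion independent of $W$. The closed-loop law $P$ has density
$$\frac{dP}{dP_0}=\exp\Big(\int_0^Th_t\cdot dY_t-\frac12\int_0^T|h_t|^2dt\Big),$$
which is required to be well defined and to have mean one. The information used is $\mathbb I(W;Y)$ under $P$. We define $V$ and $I_{\rm req}$ as before.

**Theorem 3 (White-noise sensors).** *In this model, (5) and (6) hold with $\underline R^\perp=R^\perp$. For the lower bound in (5), it suffices to use $m$-dimensional sensors and proportional feedback $A=u+\sqrt\delta\,Y$ around a deterministic plan $u$.*

*Proof.* See the Appendix. ∎

The sensor has a simple form. Suppose the chance that the dithered plan succeeds from state $s$ at time $t$ is a smooth function $q_t(s)$. By Itô's formula, the signal $h_t$ constructed in the proof is proportional to $H^{\mathsf T}\nabla\log(\alpha+q_t(s_t))$ for a constant $\alpha>0$. The sensor reports the input direction that most improves the robot's open-loop prospects.

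## VI. Examples

We give three analytic examples. The first two show that Theorem 2 is sharp. The third gives a sensing requirement for collision avoidance.

### A. Catching an Object

**Dynamics and rewards.** An object lands at $e\sim\mathcal N(0,S)$. The robot makes one move and arrives at $a+w$, where $w\sim\mathcal N(0,c)$. The reward is $-(a+w-e)^2$. Here $g=1$ and $\ell=0$.

**Results.** Fix $\delta>0$, set $v=c+\delta$, and take any $0<\kappa'<v/\delta$. We show that (4) fails with $\kappa'$ in place of $\kappa$.

Let $I=\delta/(2S)$. The action must estimate $e-w$, so the Gaussian distortion-rate bound [22] gives
$$V(I)\le-(S+c)e^{-2I}\le-S-c+\delta+c\delta/S.$$

Now set $\theta=\sqrt{v\delta/\kappa'}$, so that $\theta>\delta$, and use the zero plan. Reweight by shifting the mean of $w$ to $c\theta e/(vS)$ and the mean of $z$ to $\delta\theta e/(vS)$. The divergence is $\theta^2/(2vS)=I/\kappa'$. Hence
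$$B_\delta(I/\kappa')\ge-(1-\theta/S)^2S-v=-S+2\theta-v-\theta^2/S.$$
It follows that $B_\delta(I/\kappa')-V(I)\ge2(\theta-\delta)-O(1/S)$, which is positive for large $S$.

The factor $1+c/\delta$ is therefore optimal for every $\delta$. Replacing $w$ by $gw$ gives the same conclusion for $1+g^2c/\delta$. Since $B_0\ge B_\delta$ and $\delta$ is arbitrary, no universal constant $\kappa'$ gives $V(I)\ge B_0(I/\kappa')$. A purely multiplicative guarantee needs the extra noise.

### B. Disturbances That Cannot Be Undone

**Dynamics and rewards.** The state records the disturbances, and actions have no effect. The total reward is $\ell\sqrt T\,\phi(w)$, where $\ell>0$ and $\phi$ is bounded and 1-Lipschitz. Assumption 3 holds with $g=0$.

**Results.** Every policy earns $\ell\sqrt T\,\mathbb E_{\mu^T}\phi$. By Proposition 2, the lower bound in (4) for this family is exactly inequality (2).

By Gozlan's theorem, the conclusion of Theorem 2 therefore holds for all compensable robots *if and only if* $\mu$ satisfies Assumption 2 with the same constant $c$. For Gaussian $\mu$, translations and truncated linear functions approach equality in (2). Thus the coefficient of the loss term is also optimal.

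### C. Staying Inside a Corridor

**Dynamics and rewards.** In the model of Theorem 3, let the lateral position $y$ be the $(n-1)$-fold time integral of a scalar $X$, started from rest at zero. The case $n=1$ is velocity control, and $n=2$ is force control. The task is to keep $|y_t|\le b$ on $[0,T]$. Let
$$\lambda=\limsup_{T\to\infty}T^{-1}\log(1/R^\perp_c)$$
be the best open-loop collision rate.

**Results.** The success set is convex and symmetric, so the zero plan is optimal by Anderson's inequality [23]. By Brownian scaling, multiplying the variance by $p$ is equivalent to multiplying the horizon by $p^{1/(2n-1)}$. Taking $\delta=(2n-1)c$ in (6) gives
$$\lambda\le\limsup_{T\to\infty}\frac{I_{\rm req}}{T}\le\frac{2n}{2n-1}\,(2n)^{1/(2n-1)}\,\lambda.$$
The factor on the right is $4$ for $n=1$, about $2.12$ for $n=2$, and tends to $1$ as $n$ grows. A force-controlled vehicle thus needs between $1$ and $2.12$ nats for each collision it would suffer open loop.

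For $n=1$, the steady-state bound of [8] requires a rate of at least $c/2$ times the Fisher information of the position density. Among densities supported in $[-b,b]$, the minimum of this rate is $c\pi^2/(2b^2)=4\lambda$. Our general construction matches that value.

## VII. Discussion and Conclusions

For compensable disturbances that satisfy a transport inequality, open-loop rollouts bound the value of sensor information from both sides. The two bounds differ by a dither, an optimal constant factor in information, and a loss term that vanishes when compensation is exact. For Gaussian actuator noise that the sensor may measure, no limit based only on the amount of information can improve on the rollout potential by more than a factor of two in information together with a factor of two in noise variance.

**Challenges and future work.** Our sensors are designed for the task and may depend on the whole state, including distant parts of the environment. A given camera may spend its information on irrelevant features and fall far below (4). A matching theory for restricted families of sensors remains open.

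Our budget is on total expected information, so it permits bursts that a fixed per-step capacity would forbid. The construction also uses unconstrained continuous actions. Finally, any plan distribution gives a valid lower bound in (4), but certifying the upper bound still requires a global optimization over open-loop plan distributions.

## References

[1] A. Majumdar, Z. Mei, and V. Pacelli. Fundamental limits for sensor-based robot control. *Int. J. Robotics Research*, 2023. arXiv:2202.00129.

[2] V. Pacelli and E. A. Theodorou. Fundamental limits for sensor-based control via the Gibbs variational principle. *IEEE Control Systems Letters*, 2026. arXiv:2603.18454.

[3] S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 2020.

[4] C. Kawan. Control of chaos with minimal information transfer. arXiv:2003.06935.

[5] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter. LQG control with minimum directed information: Semidefinite programming approach. *IEEE Trans. Automatic Control*, 2018.

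[6] V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. *IEEE Trans. Automatic Control*, 2019.

[7] E. U. Atay, V. Chandrasekaran, and V. Kostina. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369.

[8] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott. Passive entropy rate bounds the information required for feedback control. arXiv:2607.16639.

[9] H. J. Kappen. Path integrals and symmetry breaking for optimal control theory. *J. Stat. Mech.*, 2005.

[10] E. Todorov. Efficient computation of optimal actions. *PNAS*, 2009.

[11] K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Ann. Probab.*, 1996.

[12] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[13] M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

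[14] J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint, 2023.

[15] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[16] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[17] C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.

[18] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[19] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.*, 2009.

[20] N. Gozlan and C. Léonard. Transport inequalities: A survey. *Markov Processes and Related Fields*, 2010.

[21] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

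[22] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[23] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

## Appendix: Proofs

### Proof of Proposition 1

Let $\Delta_t=w_t-\tilde w_t$, with $\Delta_t=0$ for $t<0$. Let $\tilde s_t$ be the state under $(\tilde a,\tilde w)$, and let $s_t$ be the state under $(\tilde a+k,w)$.

(a) Take $k_t=-\Delta_t$. The two robots receive the same total inputs, so they earn the same rewards.

(b) Take $k_t=f_t(\tilde s_t)-f_t(s_t)$. The quantities $f_t(s_t)+a_t$ then agree for the two robots, and so do the rewards. We have $x_t-\tilde x_t=\Delta_t$ for $t\ge1$, and the initial values agree. Hence $|k_t|\le\sum_jL_j|\Delta_{t-j}|$, which gives $\|k\|\le\sum_jL_j\|\Delta\|$.

(c) Take $k_t=K_t(s_t,\tilde s_t)$, and set $d_t=d(s_t,\tilde s_t)$. By induction, $d_t\le\sum_{j\ge0}\rho^j|\Delta_{t-j}|$, so $\|d\|\le\|\Delta\|/(1-\rho)$. Finally, $\|k\|\le G\|d\|$, and the rewards differ by at most $L(1+G)\sum_td_t\le L(1+G)\sqrt T\|d\|$. ∎

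### Proof of Proposition 2

For $J\ge0$, let $b(J)$ be the supremum in the statement with budget $J$. It is nondecreasing, and it is finite by Assumption 1. It is concave because the reward is linear in $\tilde P$ and the divergence is jointly convex in $(\tilde P,Q)$.

Applying the Gibbs principle conditionally on $e$ gives
$$\Psi_\delta(\beta)=\sup_{Q,\tilde P}\{\beta\,\mathbb E_{\tilde P}R-\mathbb D(\tilde P\|\Pi_{Q,\delta})\}=\sup_{J\ge0}\{\beta b(J)-J\}.$$
Thus $b(I)\le B_\delta(I)$.

For the reverse inequality, let $\theta\ge0$ be a supergradient of $b$ at $I>0$. If $\theta>0$, the choice $\beta=1/\theta$ gives $\Psi_\delta(\beta)\le\beta b(I)-I$. If $\theta=0$, then $\Psi_\delta(\beta)\le\beta b(I)$ for all $\beta$, and we let $\beta\to\infty$. In both cases $B_\delta(I)\le b(I)$. ∎

### Proof of Theorem 2

We first show that the memory of a sensor can be removed.

**Lemma 1.** *Draw $u$ from a kernel $\tilde P(\cdot\mid e)$, with $w_0$ independent of $(e,u)$. Run the robot with $a_t=u_t+o_t$, where the $o_t\in\mathbb R^m$ are generated causally. That is, there is a filtration $\mathcal G_t$ such that $(e,u,w_{0:t},o_{0:t-1})$ is $\mathcal G_t$-measurable and $w_{t+1}$ is independent of $(\mathcal G_t,o_t)$. Then the architecture in Theorem 2 attains the same expected reward, and for any laws $Q$ and $\gamma$ its information satisfies*
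$$\mathcal I\le\mathbb E\,\mathbb D\big(\tilde P(\cdot\mid e)\,\|\,Q\big)+\sum_t\mathbb E\,\mathbb D\big(\mathrm{law}(o_t\mid\mathcal G_t)\,\|\,\gamma\big).$$

*Proof.* Define $\sigma_t(\cdot\mid s,u)$ to be the conditional law of $o_t$ given $(s_t,u)$ in the given process. Run the robot with this sensor and the same kernel for $u$.

The pair $(s_0,u)$ has the same law in both processes. If $(s_t,u)$ does, then so does $(s_t,u,o_t)$, by the definition of $\sigma_t$. So does $(s_{t+1},u)$, because $w_{t+1}$ is independent of that triple. By induction, the expected rewards agree at every step.

Mutual information is at most the average divergence of the channel from any fixed law. Therefore
$$\mathcal I\le\mathbb E\,\mathbb D(\tilde P(\cdot\mid e)\|Q)+\sum_t\mathbb E\,\mathbb D(\sigma_t(\cdot\mid s_t,u)\|\gamma).$$
Since $(s_t,u)$ is $\mathcal G_t$-measurable, $\sigma_t(\cdot\mid s_t,u)$ is a conditional average of $\mathrm{law}(o_t\mid\mathcal G_t)$. Convexity of $\mathbb D$ completes the proof. ∎

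The upper bound in (4) is Theorem 1. For the lower bound, fix $Q$ and a reweighting $\tilde P$ with $\mathbb D(\tilde P\|\Pi_{Q,\delta})\le I/\kappa$.

*Step 1: split the divergence.* Order the coordinates of $\tilde P$ as
$$e,\ u,\ \tilde w_0,\ z_0,\ \tilde w_1,\ z_1,\ \dots$$
Let $\nu_t$ and $\eta_t$ be the conditional laws of $\tilde w_t$ and $z_t$, each given all earlier coordinates. Define
$$D_u=\mathbb E\,\mathbb D(\tilde P(du\mid e)\|Q),\qquad D_w=\sum_t\mathbb E\,\mathbb D(\nu_t\|\mu),\qquad D_z=\sum_t\mathbb E\,\mathbb D(\eta_t\|\gamma_\delta).$$
By the chain rule, $D_u+D_w+D_z\le I/\kappa$.

*Step 2: couple the disturbances causally.* Draw $(e,u)$ from $\tilde P$. At each time $t$, do the following in order.

1. The actual disturbance $w_t\sim\mu$ arrives, independent of everything so far.
2. Draw $\tilde w_t$ from its conditional law given $w_t$ under a $W_2$-optimal coupling of $\mu$ and $\nu_t$. Such couplings can be selected measurably [21, Corollary 5.22]. Let $\mathcal G_t$ be generated by all variables drawn up to this point.
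3. Draw $z_t\sim\eta_t$. Set $\tilde a_t=u_t+z_t$, $o_t=z_t+k_t$, and $a_t=u_t+o_t=\tilde a_t+k_t$.

Since $w_t$ is independent of the past, the conditional law of $\tilde w_t$ given all variables from before time $t$ is $\nu_t$. Hence $(e,u,z,\tilde w)$ has law $\tilde P$. By Assumption 2,
$$\mathbb E\|w-\tilde w\|^2=\sum_t\mathbb E\,W_2^2(\mu,\nu_t)\le2cD_w.\tag{7}$$

*Step 3: bound the reward.* By (1), (7), and Jensen's inequality,
$$\mathbb E\,R(e,a,w)\ge\mathbb E_{\tilde P}R(e,u+z,\tilde w)-\ell\sqrt{2cTI/\kappa}.$$

*Step 4: bound the information.* The correction $k_t$ is $\mathcal G_t$-measurable, so $\mathrm{law}(o_t\mid\mathcal G_t)=\eta_t^{+k_t}$. We apply (3) and Minkowski's inequality, then (1) and (7), and finally Cauchy–Schwarz:
$$\sum_t\mathbb E\,\mathbb D(\eta_t^{+k_t}\|\gamma_\delta)\le\Big(\sqrt{D_z}+\sqrt{\tfrac{\mathbb E\|k\|^2}{2\delta}}\Big)^2\le\Big(\sqrt{D_z}+\sqrt{\tfrac{g^2c}{\delta}D_w}\Big)^2\le\kappa(D_z+D_w).$$

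Lemma 1 now gives a sensor of the required form, with the reward from Step 3 and with $\mathcal I\le D_u+\kappa(D_z+D_w)\le I$. Taking the supremum over $(Q,\tilde P)$ and using Proposition 2 proves (4). ∎

### Proof of Corollary 1

The upper bound in (5) is Theorem 1. For the lower bound, let $J=\delta I/(c+\delta)$. If $\underline R^\perp_{c+\delta}=0$, there is nothing to prove. Otherwise, take $0<q<\underline R^\perp_{c+\delta}$, and choose $Q$ whose dithered success probability $q(e)$ is at least $q$ for every $e$. Let $p=\mathbb D^{-1}(q\mid J)$.

Where $q(e)<p$, reweight the conditional law of the rollout by $p/q(e)$ on success and by $(1-p)/(1-q(e))$ on failure. This costs $\mathbb D_{\mathcal B}(p\|q(e))\le\mathbb D_{\mathcal B}(p\|q)\le J$. Elsewhere, leave the law unchanged. The reweighted success probability is at least $p$, so Theorem 2 gives $V(I)\ge p$. Letting $q\uparrow\underline R^\perp_{c+\delta}$ proves (5).

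Inequality (6) follows because $\mathbb D^{-1}(q\mid J)=1$ exactly when $J\ge\log(1/q)$. In a known environment, $Q$ can be taken to be a point mass. The plan is then a constant, and the sensor depends only on $s_t$. ∎

### Proof of Corollary 2

(i) Take a reweighting for $\delta=0$ with $D_u+D_w\le I-mT/2$. Draw $\tilde w_t\sim\nu_t$ independently of $w_t$, and set $o_t=\tilde w_t-w_t$. Then $a_t+w_t=u_t+\tilde w_t$, so the robot earns the reweighted reward.

Let $\mathcal G_t$ be generated by the past and $w_t$. Then $\mathrm{law}(o_t\mid\mathcal G_t)$ is $\nu_t$ translated by $-w_t$. Apply the identity in (3) with reference $\gamma_c$. The cross term has mean zero because $w_t$ is centered and independent of $\nu_t$. The expected divergence is therefore $\mathbb E\,\mathbb D(\nu_t\|\gamma_c)+m/2$. Lemma 1 and Proposition 2 give the claim.

(ii) Let $K=2/\varepsilon$ and $\delta=(K-1)c$, so that $1/\kappa=1-1/K$. The rollout potential is concave in $I$ and takes values in $[0,1]$. Theorem 2 therefore gives
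$$V(I)\ge(1-1/K)B^{(Kc)}(I)\ge B^{(Kc)}(I)-\varepsilon/2.$$
The function $b(c)=B^{(c)}(I)$ is nonincreasing. For $0<c_1<c_2$,
$$\int_{c_1}^{c_2}\big(b(c)-b(Kc)\big)\frac{dc}{c}=\int_{c_1}^{Kc_1}b(c)\frac{dc}{c}-\int_{c_2}^{Kc_2}b(c)\frac{dc}{c}\le\log K.$$
Take $E=\{c:b(c)-b(Kc)>\varepsilon/2\}$ and apply Markov's inequality. ∎

### Proof of Theorem 3

*Upper bound.* By Girsanov's theorem, $W$ has the same law under $P$ as under $P_0$. Under the product of the marginals of $W$ and $Y$, the path $\pi(Y)$ is an independent random plan. It therefore succeeds with probability at most $R^\perp_c$. Data processing gives $P(\text{success})\le\mathbb D^{-1}(R_c^\perp\mid I)$.

*Lower bound.* Let $v=c+\delta$. Fix a plan $u$ with success probability $q$ at variance $v$, and use the policy $A=u+\sqrt\delta\,Y$. Then $X=u+Z$, where $Z=W+\sqrt\delta\,Y$ is Brownian motion of variance $v$ under $P_0$.

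If $q\in\{0,1\}$, the sensor $h=0$ attains $\mathbb D^{-1}(q\mid\delta I/v)$. Otherwise, take $p\in[q,1)$ with $\mathbb D_{\mathcal B}(p\|q)\le\delta I/v$. Let $M=p/q$ on success and $M=(1-p)/(1-q)$ on failure.

This function of $Z$ has mean one and is bounded above and away from zero. The martingale representation theorem gives a nonanticipative functional $k$ of $Z$, with $\mathbb E_{P_0}\int|k|^2dt<\infty$, such that
$$M=\exp\Big(\int k\cdot dZ-\frac v2\int|k|^2dt\Big).$$
Under the law $M\,dP_0$, the process $Z$ has drift $vk$. Taking the expectation of $\log M$ gives Föllmer's identity
$$\mathbb D_{\mathcal B}(p\|q)=\frac v2\,\mathbb E_{P_0}\Big[M\int|k|^2dt\Big].\tag{8}$$

Choose the sensor $h=vk/\sqrt\delta$. Under $P_0$, write $Y=(\sqrt\delta/v)Z+Y'$. Then $Y'$ is Brownian motion of variance $c/v$, independent of $Z$. Substituting into the closed-loop density gives
$$\frac{dP}{dP_0}=M\cdot\exp\Big(\int h\cdot dY'-\frac{c}{2v}\int|h|^2dt\Big).$$

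Given $Z$, the second factor is the Cameron–Martin density of a deterministic shift of $Y'$. It has conditional mean one and conditional divergence
$$\frac c{2v}\int|h|^2dt=\frac{cv}{2\delta}\int|k|^2dt.$$
Thus $P$ is a probability law, and its $Z$-marginal has density $M$. The robot therefore succeeds with probability $p$.

Since $P_0$ is a product law for $(W,Y)$, the chain rule and (8) give
$$\mathbb I(W;Y)\le\mathbb D(P\|P_0)=\Big(1+\frac c\delta\Big)\mathbb D_{\mathcal B}(p\|q)\le I.$$
Taking suprema over $p$ and $u$ proves (5), and (6) follows as before. ∎
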